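\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sump}{\sideset{}{'}\sum}

\title{Damped Anderson Mixing for Multivariate Stochastic Approximation: Efficiency, Identification, and Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lai and Robbins showed that one-dimensional stochastic approximation can learn its optimal gain by regressing the observed responses on its own iterates. For nonlinear equations in several dimensions, procedures of the same efficiency have relied on finite-difference probes or on samples of the Jacobian. In this paper, we prove that neither is needed. We read the least-squares rule as Anderson mixing with full memory, and we stabilize it by bounding its inverse Jacobian and by a damped step that is used only finitely often. Under standard Robbins--Monro conditions, in every dimension, the last iterate has the optimal asymptotic covariance and the least-squares Jacobian is strongly consistent. The cumulative squared residual is almost surely within $O((\log\log n)^2)$ of that of an oracle that knows the Jacobian. Without damping, the same conclusions hold for maps that are strongly monotone after an unknown linear transformation, where the Robbins--Monro iteration can diverge. The results apply to MellowMax Q-learning and to off-policy temporal-difference learning.
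\end{abstract}

\section{Introduction}

In stochastic approximation~\cite{rm,blum}, one seeks the root $\theta$ of an unknown map $F:\R^d\to\R^d$ from noisy values $e_n=F(x_n)+\eps_n$ at sequentially chosen points. A procedure is judged by its \emph{estimation} error and by its \emph{control} cost $\sum_{i\le n}\|F(x_i)\|^2$. The second criterion matters whenever the queries are real decisions, such as doses or prices. Let $J=F'(\theta)$ and let $\Sigma$ be the noise covariance at $\theta$. The benchmarks for the two criteria are the asymptotic covariance $J^{-1}\Sigma J^{-T}$ and the cost $(\tr\Sigma)\log n$. The Robbins--Monro gain that meets them is $-J^{-1}/n$, which is unknown.

Several strategies address this difficulty. Averaging~\cite{pj} gives the optimal covariance, but the control cost of its queries grows polynomially. Zap Q-learning~\cite{zap} uses samples of the Jacobian. Venter~\cite{venter} estimated the slope by finite-difference probes, and multivariate procedures of this kind appear in \cite{ruppert,wei87,spall}. The procedure of Wei~\cite{wei87} is efficient to first order under both criteria. The most economical strategy uses no probes: fit an affine model to the past data by least squares and query its root. Anderson and Taylor~\cite{at} studied this rule by simulation for a scalar linear model. Lai and Robbins~\cite{lr82} showed that it can fail when the queries are clipped to an interval. They also proved that, for nonlinear $F$ and $d=1$, a truncated least-squares slope of known sign is consistent and yields an efficient procedure~\cite{lr79,lr81}; see also Anbar~\cite{anbar}. To our knowledge, it has remained open whether this least-squares theory extends to nonlinear equations in dimension $d>1$.

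There are three obstacles. First, a matrix estimate cannot be kept stable by fixing a sign. Near-singular estimates visibly harm the vector rule in simulations~\cite{jia}. Second, along an efficient design the Gram matrix of the regressors $(1,x_i)$ has $\lambda_{\min}\asymp\log n$ and $\lambda_{\max}\asymp n$, so the consistency condition $\log\lambda_{\max}=o(\lambda_{\min})$ of Lai and Wei~\cite{lw} fails. Third, the affine model is wrong, and the regression never forgets the distant points at which it is most wrong. The closest progress is on self-tuning regulators. Guo and Chen~\cite{gc} and Guo~\cite{guo} keep the estimated input gain away from zero. Liu~\cite{liu} recently removed that modification and proved consistency by deriving a logarithmic information bound from a least-squares energy identity, a principle that our proof also uses. These works, and the nonlinear regulator of Li~\cite{li}, fit a parametric model of the plant. Here $F$ belongs to no parametric family.

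In this paper, we solve the multivariate problem with the approach that Sun et al.~\cite{sun} took to Anderson mixing in reinforcement learning. Building on \cite{fs,fzb}, they view mixing as a quasi-Newton step, regularize it to bound the implied inverse Jacobian, and use smoothness of the operator to make the error of mixing second order. We show that the least-squares rule is a form of Anderson mixing and that these three ideas carry over to noisy residuals. Theorem~\ref{thm:rate} proves that a stable mixing sequence identifies the Jacobian and is efficient, with an excess control cost of $O((\log\log n)^2)$. Theorem~\ref{thm:reg} proves global stability from regularization alone, for strongly monotone maps of unknown orientation. Theorem~\ref{thm:damp} adds damping and covers the classical Lyapunov condition as well as contractions in any norm. Earlier work on stochastic Anderson mixing~\cite{sam} bounds the complexity of finding stationary points and does not address these efficiency questions.

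\section{Efficiency and Convergence Analysis of Anderson Mixing under Noise}\label{sec:theory}

This section describes Anderson mixing with noisy residuals and identifies it with a least-squares quasi-Newton step. We then derive its exact asymptotics under a stability condition, which is established in Section~\ref{sec:stable}.

\paragraph{Background} Let $(\cF_n)$ be a filtration. At step $n$ we choose an $\cF_{n-1}$-measurable point $x_n\in\R^d$ and observe the $\cF_n$-measurable residual
\[
e_n=F(x_n)+\eps_n,\qquad \E[\eps_n\mid\cF_{n-1}]=0 .
\]
The first $n_0=d+1$ points are fixed and affinely independent, but otherwise arbitrary. A fixed-point problem for an operator $\mathcal T$ corresponds to $F(x)=\mathcal Tx-x$. A bar denotes an average, as in $\bar x_n=n^{-1}\sum_{i\le n}x_i$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $L_n=\log\log(n+16)$. Constants in almost sure $O(\cdot)$ statements may be random.

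\subsection{Anderson Mixing in Stochastic Approximation}

Anderson mixing~\cite{anderson} chooses weights with $\sum_i\alpha_i=1$ that minimize the mixed residual $\|\sum_i\alpha_ie_i\|$. It then moves to $\sum_i\alpha_i(x_i+\beta e_i)$ for some $\beta\in[0,1]$. With more than $d+1$ points in memory, many weight vectors typically give a zero mixed residual. The next point is then $\sum_i\alpha_ix_i$, and the remaining freedom can be spent on averaging the noise. Define
\begin{equation}\label{eq:ls}
S_n=\sum_{i\le n}(x_i-\bar x_n)(x_i-\bar x_n)^T,\qquad
\hat J_n=\sum_{i\le n}e_i(x_i-\bar x_n)^TS_n^{-1}.
\end{equation}
For any next point $x_{n+1}$, put $u_{n+1}=x_{n+1}-\bar x_n$ and
\begin{equation}\label{eq:alpha}
\alpha^{(n)}_i=\frac1n+(x_i-\bar x_n)^TS_n^{-1}u_{n+1},\qquad
p_{n+1}=\sum_{i\le n}\alpha_i^{(n)}e_i .
\end{equation}

\subsection{Connection Between Anderson Mixing and Iterated Least Squares}

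The following relation is the regression analogue of the quasi-Newton forms in \cite{fs,sun}. Its proof is in Appendix~\ref{app:qn}.

\begin{prop}\label{prop:qn}
For $n\ge n_0$, the vector $\alpha^{(n)}$ is the minimum-norm solution of $\sum_i\alpha_i=1$ and $\sum_i\alpha_ix_i=x_{n+1}$. Its mixed residual is
\begin{equation}\label{eq:p}
p_{n+1}=\bar e_n+\hat J_nu_{n+1}.
\end{equation}
In particular, if $\hat J_n$ is invertible, the mixed residual vanishes exactly when $x_{n+1}=\bar x_n-\hat J_n^{-1}\bar e_n$.
\end{prop}

Thus the rule of \cite{at,lr82} is a full-memory Anderson step. Proposition~\ref{prop:qn} also suggests the oracle against which to compare it. If $F$ is affine and $J$ is known, the rule $x_{n+1}=\bar x_n-J^{-1}\bar e_n$ gives
\[
x_{n+1}-\theta=-J^{-1}\bar\eps_n,\qquad F(x_{n+1})=-\bar\eps_n .
\]
For independent $N(0,\Sigma)$ noise, this is the maximum likelihood estimate of $\theta$, and it attains the Cram\'er--Rao bound at every step.

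\subsection{Convergence Rate Analysis of Anderson Mixing under Noise}

The first assumption makes the nonlinearity second order near the root. It allows the noise to grow with the iterate.

\begin{assumption}\label{as:basic}
The map $F$ has a root $\theta$, and the following hold.

1. $F$ is Lipschitz, and $F(x)=J(x-\theta)+O(\|x-\theta\|^2)$ as $x\to\theta$, with $J$ invertible.

2. $\E[\|\eps_n\|^4\mid\cF_{n-1}]\le C(1+\|x_n\|)^4$ for a constant $C$.

3. $\E[\eps_n\eps_n^T\mid\cF_{n-1}]=\Gamma(x_n)$, where $\Gamma$ is continuous at $\theta$ and $\Sigma=\Gamma(\theta)$ is positive definite.
\end{assumption}

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:basic}, suppose that for some $c>0$, almost surely,
\begin{equation}\label{eq:stable}
x_n-\theta=O(n^{-c})\quad\text{and}\quad \|p_n\|\le n^{-c}\|u_n\|\ \text{ for all large } n .
\end{equation}
Let $\Omega=J^{-1}\Sigma J^{-T}$. Then $\sqrt n\,(x_n-\theta)$ converges in distribution to $N(0,\Omega)$, and almost surely
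\begin{gather}
x_{n+1}-\theta=-J^{-1}\bar\eps_n+O\Big(\frac{L_n}{\sqrt{n\log n}}\Big),\label{eq:est}\\
\sum_{i\le n}\|F(x_i)\|^2=\sum_{i<n}\|\bar\eps_i\|^2+O(L_n^2)=(\tr\Sigma+o(1))\log n,\label{eq:ctrl}\\
\frac{S_n}{\log n}\to\Omega,\qquad \hat J_n-J=O\Big(\sqrt{\frac{L_n}{\log n}}\Big).\label{eq:id}
\end{gather}
\end{theorem}

Eqs.~\eqref{eq:est} and \eqref{eq:ctrl} compare the method with the oracle on the same noise sequence. Not knowing the Jacobian and ignoring the nonlinearity together cost only $O((\log\log n)^2)$. Eq.~\eqref{eq:id} shows that the unavoidable fluctuations of an efficient sequence identify all $d^2$ entries of $J$. Since $\hat\Sigma_n=n^{-1}\sum_{i\le n}e_ie_i^T\to\Sigma$, the statistic $n\|\hat\Sigma_n^{-1/2}\hat J_n(x_{n+1}-\theta)\|^2$ is asymptotically $\chi^2_d$. Confidence regions therefore need no additional queries.

The proof is in Appendix~\ref{app:rate}. Its main step overcomes the failure of the Lai--Wei condition. The regression can fit much noise only if the constant regressor is nearly a linear function of the iterates. This forces a large control cost during the most recent half of the run, and the energy identity subtracts that cost from the fitted noise. The fitted noise therefore cannot stay large.

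\section{Stabilization Analysis and the Proposed Method}\label{sec:stable}

It remains to enforce Eq.~\eqref{eq:stable} from an arbitrary start. We first regularize the gain, which suffices for one broad class of maps. We then add damping to cover the classical conditions, and combine the two in one algorithm.

\subsection{Stable Regularization}

As in \cite{sun}, the purpose of regularization is to bound the approximate inverse Jacobian. A ridge penalty is unsuitable here, because it can give $u_{n+1}=0$ and $p_{n+1}\ne0$ when $\hat J_n$ is singular. We instead raise the small singular values, in the spirit of Guo and Chen~\cite{gc}. Fix $\eta>0$ and let $\eta_n=\eta n^{-1/20}$. Given a measurable choice of singular value decomposition $\hat J_n=U\diag(\sigma_j)\tilde U^T$, set
\begin{equation}\label{eq:reg}
G_n=\tilde U\diag\Big(\frac1{\max(\sigma_j,\eta_n)}\Big)U^T,\qquad
\tilde x_{n+1}=\bar x_n-G_n\bar e_n .
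\end{equation}

\begin{prop}\label{prop:reg}
We have $\|G_n\|\le1/\eta_n$. If $x_{n+1}=\tilde x_{n+1}$, then $\|p_{n+1}\|\le\eta_n\|u_{n+1}\|$, and $p_{n+1}=0$ whenever $\min_j\sigma_j\ge\eta_n$.
\end{prop}

\begin{assumption}\label{as:sector}
There is a matrix $A$ such that $\langle F(x),A(x-\theta)\rangle\ge\|x-\theta\|^2$ for all $x$.
\end{assumption}

The matrix $A$ need not be symmetric or definite, and the algorithm does not know it. Assumption~\ref{as:sector} holds whenever $F=MF_0$ with $F_0$ strongly monotone and $M$ invertible. The eigenvalues of $J$ may then lie on both sides of the imaginary axis.

\begin{theorem}\label{thm:reg}
Under Assumptions~\ref{as:basic} and \ref{as:sector}, let $x_{n+1}=\tilde x_{n+1}$ for every $n\ge n_0$, with any $\eta>0$. Then Eq.~\eqref{eq:stable}, and hence every conclusion of Theorem~\ref{thm:rate}, holds. Almost surely, $G_n=\hat J_n^{-1}$ for all large $n$.
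\end{theorem}

The proof in Appendix~\ref{app:reg} does not require the affine model to be accurate away from $\theta$. Mixing makes each predicted residual almost zero, and this limits how much of the observed residuals any affine function can explain. By Assumption~\ref{as:sector}, a multiple of $A(x-\theta)$ explains an amount proportional to $\sum_i\|x_i-\theta\|^2$. This sum must therefore be small.

\subsection{Stability Effects of Damping}

Assumption~\ref{as:sector} excludes bounded response functions, and a Bellman operator comes with a sup-norm contraction property instead of an inner-product inequality. For such problems we use the following conditions, the first of which is of the Lyapunov type introduced by Blum~\cite{blum}.

\begin{assumption}\label{as:rm}
One of the following holds.

(a) All eigenvalues of $J$ have negative real part. There is a function $V$ with Lipschitz gradient such that $V(\theta)=0$, $V(x)\ge\|x-\theta\|^2$, and $\langle\nabla V(x),F(x)\rangle<0$ for $x\neq\theta$.

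(b) The operator $\mathcal Tx=x+F(x)$ is a $\gamma$-contraction in some norm, with $\gamma<1$.
\end{assumption}

From the observations already made, we maintain a damped iterate
\begin{equation}\label{eq:z}
z_1=x_1,\qquad z_{n+1}=(1-\beta_n)z_n+\beta_n(x_n+e_n),\qquad \beta_n=n^{-9/10}.
\end{equation}
Fix $\rho>0$ and let $\rho_n=\rho n^{-3/10}$. For $n>n_0$, we query
\begin{equation}\label{eq:switch}
x_n=\begin{cases}\tilde x_n&\text{if }\|\tilde x_n-z_n\|\le\rho_n\quad\text{(a mixing step)},\\ z_n&\text{otherwise}\quad\text{(a damped step)}.\end{cases}
\end{equation}
Falling back on a damped iteration is a familiar safeguard in deterministic Anderson acceleration~\cite{zob,fzb}. What we need in addition is that the safeguard switches itself off.

\begin{theorem}\label{thm:damp}
Under Assumptions~\ref{as:basic} and \ref{as:rm}, let $x_n$ follow Eq.~\eqref{eq:switch}, with any $\eta,\rho\in(0,\infty)$. Then Eq.~\eqref{eq:stable}, and hence every conclusion of Theorem~\ref{thm:rate}, holds. Almost surely, there are only finitely many damped steps, and $x_{n+1}=\bar x_n-\hat J_n^{-1}\bar e_n$ for all large $n$.
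\end{theorem}

Theorem~\ref{thm:damp} is the multivariate counterpart of the result of Lai and Robbins. After a finite random time, the method is plain iterated least squares on all the data collected. The proof is in Appendix~\ref{app:damp}.

\subsection{Algorithm: Least-Squares Anderson Mixing}

Algorithm~\ref{alg} summarizes the method. The averages and sums in Eq.~\eqref{eq:ls} can be updated recursively, so full memory needs only $O(d^2)$ storage. Each step uses one observation and one $d\times d$ singular value decomposition. The algorithm needs no bound on $J$, $\Sigma$, $\gamma$ or the Lipschitz constant.

\begin{algorithm}[t]
\caption{Least-Squares Anderson Mixing}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\eta>0$, $\rho\in(0,\infty]$ and affinely independent $x_1,\dots,x_{d+1}$. Set $z_1=x_1$. (The choice $\rho=\infty$ gives the method of Theorem~\ref{thm:reg}.)
\FOR{$n=1,2,\dots$}
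\STATE Observe $e_n$ at $x_n$ and compute $z_{n+1}$ by Eq.~\eqref{eq:z}.
\IF{$n\ge d+1$}
\STATE /* \textit{Step 1: fit the affine model} */
\STATE Update $\bar x_n$, $\bar e_n$, $S_n$ and $\hat J_n$ in Eq.~\eqref{eq:ls}.
\STATE /* \textit{Step 2: form the regularized mixture} */
\STATE Compute $\tilde x_{n+1}$ by Eq.~\eqref{eq:reg}.
\STATE /* \textit{Step 3: choose the next query} */
\STATE Set $x_{n+1}=\tilde x_{n+1}$ if $\|\tilde x_{n+1}-z_{n+1}\|\le\rho_{n+1}$, and $x_{n+1}=z_{n+1}$ otherwise.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Applications}

We verify the assumptions for two problems from reinforcement learning. In both, the algorithm sees only the noisy residual vector.

\paragraph{MellowMax Q-Learning} Consider a finite Markov decision process with discount $\gamma<1$ and bounded rewards. Let $mm_\omega(q)=\omega^{-1}\log(|\mathcal A|^{-1}\sum_a\exp(\omega q_a))$, with $\omega>0$, be the MellowMax operator~\cite{al}. At each step, and independently for each pair $(s,a)$, draw a reward $\mathsf r$ and a next state $s'$, and observe
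\[
e_n(s,a)=\mathsf r+\gamma\, mm_\omega(Q_n(s',\cdot))-Q_n(s,a).
\]
The mean residual is $\mathcal T_{mm}Q_n-Q_n$, where $\mathcal T_{mm}$ is a smooth $\gamma$-contraction in the sup norm~\cite{al,sun}. At its fixed point $Q^*$ we have $J=\gamma P^\pi-I$. Here $P^\pi$ is the state-action transition matrix of the policy $\pi(a\mid s)\propto\exp(\omega Q^*(s,a))$. The noise is bounded by $C(1+\|Q_n\|)$, and its covariance is continuous and diagonal. If every target $\mathsf r+\gamma\,mm_\omega(Q^*(s',\cdot))$ has positive variance, Theorem~\ref{thm:damp} gives, for every $\gamma<1$,
\[
\sqrt n\,(Q_n-Q^*)\ \Rightarrow\ N\big(0,\,(I-\gamma P^\pi)^{-1}\Sigma(I-\gamma P^\pi)^{-T}\big).
\]

\paragraph{Off-Policy Temporal-Difference Learning} With linear features and independent, identically distributed transitions, the residual has the form $e_n=m_n-M_nx_n$. Suppose that $(m_n,M_n)$ is bounded, $M=\E M_n$ is invertible, and $\Sigma$ is positive definite. Off policy, $M$ can have eigenvalues with negative real part, which makes the usual iteration unstable. Assumption~\ref{as:sector} nevertheless holds with $A=-M^{-T}$. Theorem~\ref{thm:reg} therefore gives convergence to the temporal-difference solution $M^{-1}\E m_n$, with asymptotic covariance $M^{-1}\Sigma M^{-T}$.

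\section{Discussion and Conclusion}

Our results are asymptotic. The cost bound holds almost surely, and we make no claim about its expectation or about finite-sample performance, which we have not tested numerically. The exponents in $\eta_n$, $\beta_n$ and $\rho_n$ were chosen for convenience. Positive definiteness of $\Sigma$ supplies the excitation that identifies $J$. Singular covariances and Markovian noise are left for future work.

We have shown that the least-squares approach of Lai and Robbins works for nonlinear equations in every dimension. Viewed as Anderson mixing, it needs only a vanishing regularization and, under the classical conditions, finitely many damped steps. It then learns the Jacobian from its own iterates and is efficient for both estimation and control.

\appendix

\section{Proof: Connection with Iterated Least Squares}\label{app:qn}

In all proofs we translate so that $\theta=0$. A primed sum runs over $n_0<i\le n$. Let $\phi_i=(1,x_i^T)^T$, let $\Phi_n$ have rows $\phi_1^T,\dots,\phi_n^T$, and put $\Lambda_n=\Phi_n^T\Phi_n$. For $n\ge n_0$, both $\Lambda_n$ and $S_n$ are positive definite.

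\begin{proof}[Proof of Proposition~\ref{prop:qn}]
The two constraints and Eq.~\eqref{eq:p} follow from $\sum_i(x_i-\bar x_n)=0$ and Eq.~\eqref{eq:ls}. The constraints read $\Phi_n^T\alpha=\phi_{n+1}$. Since $\alpha^{(n)}$ lies in the range of $\Phi_n$, it is the minimum-norm solution $\Phi_n\Lambda_n^{-1}\phi_{n+1}$.
\end{proof}

For a sequence $y_i\in\R^d$, write $\hat y_i=\sum_{j<i}\alpha^{(i-1)}_jy_j$. By the formula for $\alpha^{(i-1)}$ just obtained, this is the least-squares prediction of $y_i$ from the first $i-1$ points. In particular, $\hat x_i=x_i$ and $\hat e_i=p_i$. Let $P_n$ be the orthogonal projector onto the range of $\Phi_n$. Define $\Pi_n(y)=Y^TP_nY$, where $Y$ has rows $y_1^T,\dots,y_n^T$. We also use
\begin{gather*}
\ell_i=\phi_i^T\Lambda_{i-1}^{-1}\phi_i=\|\alpha^{(i-1)}\|^2=\frac1{i-1}+u_i^TS_{i-1}^{-1}u_i,\qquad a_i=\frac1{1+\ell_i},\qquad h_i=1-a_i,\\
R_n=\sum_{i\le n}\|x_i\|^2,\qquad H_n=\sump h_i,\qquad r_i=F(x_i)-Jx_i,\qquad b_i=-\hat\eps_i .
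\end{gather*}
The quantities $a_i,h_i,R_i,r_i,b_i,u_i,p_i$ are $\cF_{i-1}$-measurable. Mixing the identity $e_j=Jx_j+r_j+\eps_j$ gives the basic decomposition
\begin{equation}\label{A1}
Jx_i=b_i+p_i-\hat r_i.\tag{A1}
\end{equation}
Its three terms come from the mixed noise, the mixed residual and the mixed second-order error.

\begin{lemma}\label{lem:ls}
For any sequence of queries and any sequence $(y_i)$,
\begin{equation}\label{A2}
\sum_{i\le n}y_iy_i^T-\Pi_n(y)=\sump a_i(y_i-\hat y_i)(y_i-\hat y_i)^T.\tag{A2}
\end{equation}
Moreover, $h_i\ge1/i$ and
\begin{equation}\label{A3}
\sump\|u_i\|^2\le2R_n,\qquad \sump\Big(h_i-\frac1i\Big)=O(\log(2+R_n)),\qquad H_n=O(\log(n+R_n)).\tag{A3}
\end{equation}
\end{lemma}

\begin{proof}
Eq.~\eqref{A2} is the recursive residual identity~\cite{bde}. It suffices to prove it for scalar $y_i$. The left side is then the residual sum of squares, which is zero at $n=n_0$. At step $i$ it increases by
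\[
\min_{\delta\in\R^{d+1}}\big\{\delta^T\Lambda_{i-1}\delta+(y_i-\hat y_i-\delta^T\phi_i)^2\big\}=\frac{(y_i-\hat y_i)^2}{1+\ell_i}.
\]
Next, $S_i=S_{i-1}+(1-1/i)u_iu_i^T$ and $\tr S_n\le R_n$ give the first bound in Eq.~\eqref{A3}. Finally, $a_i=\det\Lambda_{i-1}/\det\Lambda_i$ and $\det\Lambda_i=i\det S_i$, so
\[
0\le h_i-\frac1i=\Big(1-\frac1i\Big)\Big(1-\frac{\det S_{i-1}}{\det S_i}\Big)\le\log\frac{\det S_i}{\det S_{i-1}} .
\]
Summing and using $\det S_n\le R_n^d$ proves the other two bounds.
\end{proof}

\section{Proof: Convergence Results}\label{app:rate}

From here on, all estimates hold almost surely. Unless stated otherwise, $C$ is a finite, possibly random, constant. Put $\xi_i=\|\eps_i\|/(1+\|x_i\|)$. We use four standard facts.

\begin{itemize}
\item[(M1)] Let $N_n$ be a sum of martingale differences with conditional variances $\varsigma_i^2$, and let $c_i>0$ be predictable and nondecreasing. On the event $\sum_i\varsigma_i^2/c_i^2<\infty$, we have $N_n=o(c_n)+O(1)$~\cite[Ch.~2]{hh}. In particular, $N_n=O(s_n\log s_n)$ with $s_n^2=4+\sum_{i\le n}\varsigma_i^2$. Also, a series of nonnegative adapted terms converges on the event that the series of their conditional expectations converges.
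\item[(M2)] If $c_i\in[0,1]$ is predictable, then $\sum_{i\le n}c_i\xi_i^2=O(1+\sum_{i\le n}c_i)$. This follows from (M1), because the $\xi_i$ have bounded conditional fourth moments.
\item[(M3)] If $\sup_i\|x_i\|<\infty$, then $\bar\eps_n=O(\sqrt{L_n/n})$. This is the upper half of the martingale law of the iterated logarithm. It follows by truncating $\eps_i$ at $i^{1/3}$ and applying Freedman's inequality~\cite{freedman} along powers of two.
\item[(M4)] If $\sup_i\|x_i\|<\infty$, then $\|(\sum_{i\le n}\eps_ix_i^T)(\sum_{i\le n}x_ix_i^T)^{-1/2}\|_F^2=O(\log(2+R_n))$. This is \cite[Lemma~1]{lw}, applied to each coordinate of the noise.
\end{itemize}

Let $W_n=\Pi_n(\eps)$, $w_n=\tr W_n$, and $D_n=\sum' a_i\|b_i\|^2$. Eq.~\eqref{A2} with $y=\eps$ is the energy identity
\begin{equation}\label{A4}
W_n+\sump a_ib_ib_i^T=W_{n_0}+\sump h_i\eps_i\eps_i^T-\sump a_i(\eps_ib_i^T+b_i\eps_i^T).\tag{A4}
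\end{equation}

\begin{lemma}\label{lem:pred}
Under Assumption~\ref{as:basic}, if $x_n\to0$ almost surely, then $a_i\to1$ and
\[
\sump\|b_i\|^2=O(\log n),\qquad \sump\|\hat r_i\|^2\le C\sum_{i\le n}\|r_i\|^2 .
\]
\end{lemma}

\begin{proof}
Since $u_i\to0$ and $S_{i-1}\succeq S_{n_0}$, we have $\ell_i\to0$. Thus $a_i\to1$ and $\inf_ia_i>0$. Eq.~\eqref{A2} with $y=r$ gives the bound on $\hat r$. Since $R_n=O(n)$, we have $H_n=O(\log n)$. Take the trace of Eq.~\eqref{A4} and apply (M2) and (M1) to its last two sums. This gives $w_n+D_n=O(\log n)+o(D_n)$, and so $D_n=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textbf{Step 1: the second-order terms are summable.} By Eqs.~\eqref{eq:stable} and \eqref{A3}, both $\sum_{i\le n}\|r_i\|^2$ and $\sum'\|p_i\|^2$ are $o(R_n)+O(1)$. Eq.~\eqref{A1} and Lemma~\ref{lem:pred} then give $R_n=O(\log n)+o(R_n)$, so $R_n=O(\log n)$. For large $i$,
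\[
\|r_i\|^2+\|p_i\|^2\le Ci^{-2c}(\|x_i\|^2+\|u_i\|^2).
\]
Summing over dyadic blocks, and using Lemma~\ref{lem:pred} again, we obtain
\begin{equation}\label{A5}
\sum_{i>n_0}\big(\|r_i\|^2+\|p_i\|^2+\|Jx_i-b_i\|^2\big)<\infty.\tag{A5}
\end{equation}

Let $t_n=(\log n)^{2/3}$. By (M1), the last sum in Eq.~\eqref{A4} is $O(t_n)$, and $\sum'(\eps_i\eps_i^T-\Gamma(x_i))/i=O(1)$. By (M2) and Eq.~\eqref{A3}, $\sum'(h_i-1/i)\|\eps_i\|^2=O(L_n)$. Hence
\begin{equation}\label{A6}
W_n+\sump a_ib_ib_i^T=\sump\frac{\Gamma(x_i)}i+O(t_n).\tag{A6}
\end{equation}

\textbf{Step 2: fitted noise requires collinearity.} Let $X$ and $E$ have rows $x_i^T$ and $\eps_i^T$, $i\le n$. Let $P^X$ be the orthogonal projector onto the range of $X$, and set
\[
\nu=(I-P^X)\mathbf 1,\qquad \kappa_n=n\,\bar x_n^TS_n^{-1}\bar x_n .
\]
Since $X^TX=S_n+n\bar x_n\bar x_n^T$, the Sherman--Morrison formula gives
\begin{equation}\label{A7}
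\min_{k\in\R^d}\sum_{i\le n}(1-k^Tx_i)^2=\|\nu\|^2=\frac n{1+\kappa_n}.\tag{A7}
\end{equation}
We have $P_n=P^X+\nu\nu^T/\|\nu\|^2$ and $\|E^T\nu\|\le n\|\bar\eps_n\|+\sqrt n\,\|P^XE\|_F$. By (M3) and (M4), both $n\|\bar\eps_n\|^2$ and $\|P^XE\|_F^2$ are $O(L_n)$. Therefore
\begin{equation}\label{A8}
w_n=\|P^XE\|_F^2+\frac{\|E^T\nu\|^2}{\|\nu\|^2}\le CL_n(1+\kappa_n).\tag{A8}
\end{equation}

\textbf{Step 3: collinearity forces recent cost.} Let $m=\lfloor n/2\rfloor\ge n_0$, let $\lambda=\lambda_{\min}(\Lambda_{n_0})>0$, and let $k$ attain the minimum in Eq.~\eqref{A7}. The first $n_0$ terms of that sum give $\lambda\|k\|^2\le n/(1+\kappa_n)$. Moreover, at most $4n/(1+\kappa_n)$ indices satisfy $k^Tx_i<1/2$. If $\kappa_n\ge15$, at least $n/4$ indices in $(m,n]$ thus satisfy
\[
\|x_i\|^2\ge\frac1{4\|k\|^2}\ge\frac{\lambda(1+\kappa_n)}{4n}.
\]
In all cases, using Eq.~\eqref{A5} for the second inequality,
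\[
1+\kappa_n\le16+\frac{16}\lambda(R_n-R_m)\le C(1+D_n-D_m).
\]
Subtracting the traces of Eq.~\eqref{A6} at $n$ and $m$ gives $D_n-D_m\le w_m-w_n+Ct_n$. If $w_n>w_m$, these bounds and Eq.~\eqref{A8} imply $w_n\le CL_nt_n$. Consequently,
\[
w_n\le\max\{w_{\lfloor n/2\rfloor},\,CL_nt_n\}\quad\text{for all large }n .
\]
Since $L_nt_n$ is increasing, iterating this inequality gives $w_n=O(L_nt_n)=o(\log n)$.

\textbf{Step 4: identification.} Since $\Gamma(x_i)\to\Sigma$, Eq.~\eqref{A6} now yields $\sum' a_ib_ib_i^T/\log n\to\Sigma$. By $a_i\to1$ and Eq.~\eqref{A5},
\begin{equation}\label{A9}
\frac1{\log n}\sum_{i\le n}x_ix_i^T\to\Omega,\qquad \frac1{\log n}\sum_{i\le n}\|F(x_i)\|^2\to\tr\Sigma.\tag{A9}
\end{equation}
For each fixed integer $j\ge2$, the Cauchy--Schwarz inequality gives
\[
\sqrt n\,\|\bar x_n\|\le\sqrt{R_n/j}+\sqrt{R_n-R_{\lfloor n/j\rfloor}} .
\]
The last term is $o(\sqrt{\log n})$ by Eq.~\eqref{A9}. Letting $j\to\infty$ shows that $n\|\bar x_n\|^2=o(\log n)$. Hence $S_n/\log n\to\Omega$, which is positive definite.

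The matrix with rows $(x_i-\bar x_n)^TS_n^{-1/2}$ has orthonormal columns in the range of $P_n$. Since $\hat J_n-J=\sum_{i\le n}(\eps_i+r_i)(x_i-\bar x_n)^TS_n^{-1}$, it follows that
\begin{equation}\label{A10}
\|(\hat J_n-J)S_n^{1/2}\|_F\le\sqrt{w_n}+\Big(\sum_{i\le n}\|r_i\|^2\Big)^{1/2}=\sqrt{w_n}+O(1).\tag{A10}
\end{equation}
Thus $\hat J_n\to J$.

\textbf{Step 5: rates.} Eq.~\eqref{eq:p} can be written as
\begin{equation}\label{A11}
Jx_{n+1}=-\bar\eps_n-\bar r_n+p_{n+1}-(\hat J_n-J)u_{n+1}.\tag{A11}
\end{equation}
Here $\bar r_n=O(n^{-1/2})$ by Eq.~\eqref{A5}, and the last two terms are $o(\|x_{n+1}\|+\|\bar x_n\|)$. With (M3), we get
\[
\|x_{n+1}\|\le\tfrac14\|\bar x_n\|+C\sqrt{L_n/n}\quad\text{for all large }n .
\]
If $\|x_i\|\le K\sqrt{L_i/i}$ for all $i\le n$, then $\|\bar x_n\|\le2K\sqrt{L_n/n}$. For sufficiently large $K\ge4C$, induction therefore proves this bound for every $i$. So $x_n$, $\bar x_n$ and $u_n$ are all $O(\sqrt{L_n/n})$.

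It follows that $\kappa_n=O(L_n/\log n)$, and Eq.~\eqref{A8} improves to $w_n=O(L_n)$. Eq.~\eqref{A10} now proves Eq.~\eqref{eq:id}. Also $\bar r_n=O(L_n\log n/n)$ and $p_{n+1}=O(n^{-c}\sqrt{L_n/n})$, so Eq.~\eqref{A11} proves Eq.~\eqref{eq:est}. The conditional covariances of the noise converge to $\Sigma$, and its conditional fourth moments are almost surely bounded. The martingale central limit theorem~\cite[Ch.~3]{hh} gives $\sqrt n\,\bar\eps_n\Rightarrow N(0,\Sigma)$, and the limit law of $x_n$ follows.

\textbf{Step 6: excess cost.} Apply Eq.~\eqref{A2} to $y=\eps+r$, for which $y_i-\hat y_i=e_i-p_i$. We have $\tr\Pi_n(\eps+r)=O(L_n)$, and $\sum_{i\le n}\langle\eps_i,r_i\rangle=O(1)$ by (M1). Thus
\[
\sump a_i\|e_i-p_i\|^2=\sum_{i\le n}\|\eps_i\|^2+O(L_n).
\]
Deleting $p_i$ changes the left side by $O(1)$. Indeed, $\sum\|p_i\|^2$ and $\sum\|F(x_i)\|\|p_i\|$ converge, and (M1) bounds $\sum' a_i\langle\eps_i,p_i\rangle$. Replacing $a_i$ by $1-1/i$ changes it by $O(L_n)$, by (M2) and Eq.~\eqref{A3}. On the other hand,
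\[
\sum_{i=2}^n\Big(1-\frac1i\Big)\|\eps_i-\bar\eps_{i-1}\|^2=\sum_{i\le n}\|\eps_i\|^2-n\|\bar\eps_n\|^2=\sum_{i\le n}\|\eps_i\|^2+O(L_n).
\]
Subtracting the two identities gives
\[
\sum_{i=2}^n\Big(1-\frac1i\Big)\Big(\|F(x_i)\|^2-\|\bar\eps_{i-1}\|^2+2\langle F(x_i)+\bar\eps_{i-1},\eps_i\rangle\Big)=O(L_n).
\]
By Eq.~\eqref{eq:est}, $\|F(x_i)+\bar\eps_{i-1}\|^2=O(L_i^2/(i\log i))$. These terms sum to $O(L_n^3)$, so the martingale part is $O(L_n^2)$ by (M1). Finally, $\sum_i(\|F(x_i)\|^2+\|\bar\eps_{i-1}\|^2)/i$ converges. Together with Eq.~\eqref{A9}, this proves Eq.~\eqref{eq:ctrl}.
\end{proof}

\section{Proof: Stable Regularization}\label{app:reg}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
By construction, $\|G_n\|\le1/\eta_n$ and $\|\hat J_n-G_n^{-1}\|\le\eta_n$. The latter difference is zero if $\min_j\sigma_j\ge\eta_n$. If $x_{n+1}=\tilde x_{n+1}$, then $\bar e_n=-G_n^{-1}u_{n+1}$, and Eq.~\eqref{eq:p} gives $p_{n+1}=(\hat J_n-G_n^{-1})u_{n+1}$.
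\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
\textbf{Step 1: no single query dominates the history.} Since $F$ is Lipschitz and $\|G_n\|\le1/\eta_n$,
\begin{equation}\label{A12}
\|x_{n+1}\|^2\le Cn^{1/10}\big(R_n/n+\|\bar\eps_n\|^2\big).\tag{A12}
\end{equation}
By Cauchy--Schwarz and (M2),
\[
\|\bar\eps_n\|^2\le n^{-2}\sum_{i\le n}\xi_i^2\sum_{i\le n}(1+\|x_i\|)^2\le C\,\frac{n+R_n}n .
\]
Thus $n+1+R_{n+1}\le(n+R_n)(1+Cn^{-9/10})$, and $\log(n+R_n)=O(n^{1/10})$. Now (M1) gives the sharper bound
\[
\|\bar\eps_n\|^2\le Cn^{-2}(n+R_n)\log^2(n+R_n)\le Cn^{-4/5}R_n,
\]
where we used $R_n\ge R_{n_0}>0$. Substituting in Eq.~\eqref{A12}, and using $\|\bar x_n\|^2\le R_n/n$, we obtain
\begin{equation}\label{A13}
\|x_i\|^2+\|u_i\|^2\le Ci^{-7/10}R_i.\tag{A13}
\end{equation}
Both $H_n$ and $\sum'\|x_i\|^2/R_i\le\log(R_n/R_{n_0})$ are $O(n^{1/10})$. Summation over dyadic blocks therefore gives
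\begin{equation}\label{A14}
\sum_{i>n_0}i^{-7/10}\big(h_i+\|x_i\|^2/R_i\big)<\infty.\tag{A14}
\end{equation}

\textbf{Step 2: two bounds on the explained residual.} Let $\tau=\|A\|^{-2}$. The least-squares fit of $(e_i)$ is at least as good as the linear fit $(\tau Ax_i)$. With Assumption~\ref{as:sector}, this gives
\[
\tr\Pi_n(e)\ge\sum_{i\le n}\big(\|e_i\|^2-\|e_i-\tau Ax_i\|^2\big)\ge\tau R_n+2\tau\sum_{i\le n}\langle\eps_i,Ax_i\rangle .
\]
In the other direction, Eq.~\eqref{A2} with $y=e$ gives
\[
\tr\Pi_n(e)\le\sum_{i\le n_0}\|e_i\|^2+\sump h_i\|e_i\|^2+2\sump a_i\langle e_i,p_i\rangle .
\]
With the predictable vectors $q_i=a_ip_i-\tau Ax_i$, we conclude that
\begin{equation}\label{A15}
\tau R_n\le C+\sump h_i\|e_i\|^2+2\sump a_i\langle F(x_i),p_i\rangle+2\sump\langle\eps_i,q_i\rangle.\tag{A15}
\end{equation}

\textbf{Step 3: the three sums in Eq.~\eqref{A15}.} For the first sum, use $\|e_i\|^2\le C(1+\xi_i^2)(1+\|x_i\|^2)$. By (M2), $\sum' h_i(1+\xi_i^2)=O(1+H_n)$. The series $\sum_i h_i(1+\xi_i^2)\|x_i\|^2/R_i$ converges, because its conditional expectations are summable by Eqs.~\eqref{A13} and \eqref{A14}. By Kronecker's lemma, the first sum is $O(1+H_n)+o(R_n)$.

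For the second sum, Proposition~\ref{prop:reg} and Eq.~\eqref{A3} give $\sum'\|p_i\|^2=o(R_n)+O(1)$. By Cauchy--Schwarz, the second sum is also $o(R_n)+O(1)$.

The terms of the third sum have conditional variances at most $C(1+\|x_i\|^2)\|q_i\|^2$. Since $1+\sum'\|q_i\|^2\le CR_n$, the series $\sum_i\|q_i\|^2/R_i^2$ converges. The series $\sum_i\|x_i\|^2\|q_i\|^2/R_i^2$ converges by Eqs.~\eqref{A13} and \eqref{A14}. By (M1), the third sum is $o(R_n)+O(1)$.

Therefore $R_n=O(1+H_n)=O(\log(n+R_n))$, which implies $R_n=O(\log n)$. Eq.~\eqref{A13} now gives $x_n=O(n^{-1/3})$. Together with Proposition~\ref{prop:reg}, this proves Eq.~\eqref{eq:stable} with $c=1/25$. By Theorem~\ref{thm:rate}, $\hat J_n$ converges to the invertible matrix $J$. Since $\eta_n\to0$, the regularization is eventually inactive.
\end{proof}

\section{Proof: Damping}\label{app:damp}

We use an elementary comparison. Suppose that $y_n\ge0$ and $y_{n+1}\le(1-\mu\beta_n)y_n+\beta_n\delta_n$ for all large $n$, where $\mu>0$ and $\delta_n\ge0$. Since $\sum\beta_n=\infty$, we have $\limsup y_n\le\mu^{-1}\limsup\delta_n$. Applying this to $y_n/M_n$, and to $n^sy_n$ with the help of $n\beta_n\to\infty$, gives:
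\begin{itemize}
\item[(C)] If $\delta_n=o(M_n)$ for a positive nondecreasing sequence $M_n$, then $y_n=o(M_n)$. If $\delta_n=O(n^{-s})$, then $y_n=O(n^{-s})$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:damp}]
By Eq.~\eqref{eq:switch}, $\|x_n-z_n\|\le\rho_n$ for all $n>n_0$. Write $z_n=v_n+\zeta_n$, where $\zeta_1=0$ and
\[
\zeta_{n+1}=(1-\beta_n)\zeta_n+\beta_n\eps_n,\qquad v_{n+1}=(1-\beta_n)v_n+\beta_n(x_n+F(x_n)).
\]
The coefficient of $\eps_i$ in $\zeta_{n+1}$ is $\beta_i\prod_{i<j\le n}(1-\beta_j)$. It is nondecreasing in $i$, because $1/\beta_{i+1}-1/\beta_i\le1$. Summation by parts gives
\begin{equation}\label{A16}
\|\zeta_{n+1}\|\le2\beta_n\max_{j\le n}\Big\|\sum_{i\le j}\eps_i\Big\|.\tag{A16}
\end{equation}

\textbf{Step 1: consistency.} Suppose first that Assumption~\ref{as:rm}(a) holds. For $n>n_0$, we have $z_{n+1}=z_n+\beta_n(F(z_n)+\eps_n+\delta_n)$, where $\delta_n$ is predictable and $\|\delta_n\|\le C\rho_n$. Hence, with a deterministic constant $C$,
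\[
\E[V(z_{n+1})\mid\cF_{n-1}]\le V(z_n)+\beta_n\langle\nabla V(z_n),F(z_n)\rangle+C(\beta_n\rho_n+\beta_n^2)(1+V(z_n)).
\]
The sequence $\beta_n\rho_n+\beta_n^2$ is summable. By the Robbins--Siegmund theorem~\cite{rs}, $V(z_n)$ converges and $\sum_n\beta_n|\langle\nabla V(z_n),F(z_n)\rangle|<\infty$. If the limit were positive, $z_n$ would eventually stay in a compact set not containing $0$. The inner product is bounded away from zero on such a set, which contradicts $\sum\beta_n=\infty$. Thus $z_n\to0$ and $x_n\to0$.

Suppose next that Assumption~\ref{as:rm}(b) holds in the norm $|\cdot|$. Let $M_n=1+\max_{i\le n}\|x_i\|$. By Eq.~\eqref{eq:z},
\[
1+\|z_{n+1}\|\le(1+\|z_n\|)\big(1+C\beta_n(1+\xi_n^2)\big),
\]
so (M2) gives $\log M_n=O(n^{1/10})$. Then (M1) and Eq.~\eqref{A16} give $\zeta_n=O(n^{-3/10}M_n)$. The contraction property yields
\[
|v_{n+1}|\le(1-(1-\gamma)\beta_n)|v_n|+\beta_n(|\zeta_n|+C\rho_n).
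\]
By (C), $v_n=o(M_n)$, and therefore $x_n=o(M_n)$. This forces $M_n$ to be bounded, so again $x_n\to0$ and $z_n\to0$. In this case $|I+J|\le\gamma$, so the eigenvalues of $J$ have negative real part here as well.

\textbf{Step 2: a preliminary rate.} In both cases, (M3) and Eq.~\eqref{A16} give $\zeta_n=O(n^{-2/5}\sqrt{L_n})$. In particular, $v_n\to0$. By Lyapunov's theorem, we can choose an inner-product norm $|\cdot|$ and $\mu\in(0,1)$ such that $|I+\beta J|\le1-2\mu\beta$ for all small $\beta>0$. We have
\[
v_{n+1}=v_n+\beta_nF(v_n)+\beta_nO(|x_n-v_n|),\qquad F(v_n)=Jv_n+o(|v_n|).
\]
We also have $|v_{n+1}|\le(1-\beta_n)|v_n|+C\beta_n|x_n|$. Let $g_n=\min\{|x_n-z_n|,|x_n|\}$. Taking the better of the two estimates, for all large $n$ we get
\begin{equation}\label{A17}
|v_{n+1}|\le(1-\mu\beta_n)|v_n|+C\beta_n(|\zeta_n|+g_n),\qquad |x_n|\le|v_n|+|\zeta_n|+g_n.\tag{A17}
\end{equation}
Since $g_n\le C\rho_n$, (C) gives $x_n=O(n^{-3/10})$. Consequently $\sum_i\|r_i\|^2<\infty$, and Lemma~\ref{lem:pred} gives $\sum'(\|b_i\|^2+\|\hat r_i\|^2)=O(\log n)$.

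\textbf{Step 3: a better rate on average.} On a damped step, $g_i=0$. On a mixing step, Eq.~\eqref{A1} and Proposition~\ref{prop:reg} bound $|x_i|$. In either case,
\[
g_i\le C\big(\|b_i\|+\|\hat r_i\|+\eta_{i-1}\|u_i\|\big).
\]
Let $K_n=\sum_{i\le n}\|x_i\|$. We have $\|u_i\|\le\|x_i\|+K_{i-1}/(i-1)$, $\eta_i\to0$, and $\sum_i\eta_i/i<\infty$. Hence $\sum'\eta_{i-1}\|u_i\|=o(K_n)+O(1)$, and by Cauchy--Schwarz,
\[
\sump g_i=O(\sqrt{n\log n})+o(K_n).
\]
The first inequality in Eq.~\eqref{A17} can be written as
\[
\mu|v_i|\le\frac{|v_i|-|v_{i+1}|}{\beta_i}+C(|\zeta_i|+g_i).
\]
Sum by parts, and use $1/\beta_i-1/\beta_{i-1}\to0$ to absorb the resulting multiples of $|v_i|$ into the left side. This gives $\sum'|v_i|\le C(1+\sum'(|\zeta_i|+g_i))$. The second inequality in Eq.~\eqref{A17} then gives $K_n=O(n^{3/5}\sqrt{L_n})+o(K_n)$. Therefore $K_n=O(n^{3/5}\sqrt{L_n})$.

\textbf{Step 4: the damped steps stop.} By Step~3, (M3) and the Lipschitz property, $\bar x_n$ and $\bar e_n$ are $O(n^{-2/5}\sqrt{L_n})$. The bound on $G_n$ gives
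\[
\tilde x_{n+1}=O(n^{-7/20}\sqrt{L_n})=O(n^{-1/3}),
\]
whether or not this candidate is accepted. On every step $g_n\le|\tilde x_n|$, so Eq.~\eqref{A17} and (C) give $v_n=O(n^{-1/3})$. It follows that
\[
\|\tilde x_n-z_n\|=O(n^{-1/3})=o(\rho_n).
\]
Thus all but finitely many steps are mixing steps. Step~2 and Proposition~\ref{prop:reg} now prove Eq.~\eqref{eq:stable} with $c=1/25$. Theorem~\ref{thm:rate} gives $\hat J_n\to J$, so $G_n=\hat J_n^{-1}$ for all large $n$.
\end{proof}

\end{document}
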